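# Contextual Bandits without Seeing the Candidates: Pointwise Scoring Is Universal up to a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployed bandit algorithms often give each context its own score, leave the choice to a downstream system, and learn only from the impressions that were served. We study how much this *pointwise* architecture can lose against algorithms that see the candidates. We consider a known, realizable class of Bernoulli reward means in $[1/4,3/4]$, with arbitrary finite candidate sets, serving costs, and the option to serve nothing. Suppose that regret $\sqrt{Dt}$, with $D\ge1$, is achievable by any means against oblivious candidate sets at all horizons $t\le256T^3$. We prove that a deterministic pointwise policy then has regret $\mathcal O(D\sqrt T\log^3T)$, even against adaptive candidate sets. Sublinear regret is also preserved. The class may have infinite eluder dimension and infinite metric entropy. The score is a prediction plus a multiple of the squared norm of a representation. The passage from $\sqrt D$ to $D$ in this statement is optimal up to logarithms. If the benchmark also faces adaptive candidate sets, the exponent of $D$ cannot be lowered below $3/4$. The results are statistical, and we do not claim computational efficiency.

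## 1 Introduction

In the *contextual bandit* problem, an agent repeatedly selects one of several candidates and observes the reward of that candidate only. In a recommender system this work is usually divided. A model scores user–item pairs one at a time. A separate system retrieves candidates, applies prices, and serves the winner. The model is then trained on the served impressions.

TSDR (Thompson Sampling based on Deep Representation) [1] is built around this division. It keeps a separate reward distribution for each context, with a variance given by a norm of the network's representation. It could be deployed because only the scoring routine had to change. Its analysis relies on a very wide network and on an assumption about the network's gradients. This leaves a more basic question: *for which reward models can exploration be done inside the scoring routine at all?*

For general reward classes, the standard answer is that bounded eluder dimension suffices, because the score can then be a valid upper confidence bound [2]. Algorithms that work beyond this condition use the candidate set. They either choose a distribution over the current candidates [3, 4] or train on the past ones [5]. A pointwise policy can do neither. In particular, it is never told that a good candidate was offered and ignored.

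In this paper, we show that pointwise scoring works whenever anything works. Our model allows arbitrary finite candidate sets with costs, and the option to pass. We propose *PSOE* (Pointwise Scoring by Optimistic Envelopes), whose scores are upper bounds only on average over time. We prove three groups of results.

* **A regret bound without eluder dimension or entropy.** Up to a discretization term, PSOE has regret $\tilde{\mathcal O}(\sqrt{sLT})$. Here $s$ is a one-sided star number and $L$ is the sequential fat-shattering dimension (Theorem 1).
* **Universality.** For means in $[1/4,3/4]$, an unrestricted regret bound of $\sqrt{Dt}$ up to horizon $256T^3$ yields pointwise regret $\mathcal O(D\sqrt T\log^3T)$ (Theorem 2). For finite problems without costs or passing, a direct reduction preserves any high-probability regret bound exactly, and multiplies its failure probability by the size of the class (Theorem 3).
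* **A necessary price.** Seeing the candidates can be worth a polynomial factor, even if the scores may be randomized in an arbitrarily correlated way (Theorem 4).

These results concern the architecture of TSDR. They do not analyze its particular training rule.

Section 2 sets up the problem, and Section 3 presents the algorithm and its intuition. Section 4 states the guarantees and Section 5 the separations. Section 6 covers related work, and Section 7 concludes. All proofs are in the appendices.

## 2 Preliminaries

Let $\mathbb X$ be a set of contexts and $\mathcal F\subseteq[0,1]^{\mathbb X}$ a known class that contains the true reward mean $f^*$. The horizon $T$ is known. At round $t$, the environment offers a finite set $A_t\subseteq\mathbb X$ of any size, with costs $c_t(x)\in[0,1]$.

The agent may serve some $x_t\in A_t$. It then observes $r_t\sim\mathrm{Bernoulli}(f^*(x_t))$ and has expected gain $G_t(x_t)=f^*(x_t)-c_t(x_t)$. It may also pass, written $x_t=\bot$, with $G_t(\bot)=0$. The regret is

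$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in A_t\cup\{\bot\}}G_t(x)-G_t(x_t)\Big).$$

An *oblivious* environment fixes all sets and costs in advance. An *adaptive* one may react to earlier rounds. Both may depend on $f^*$. We write $R^{\rm obl}(T)$ and $R^{\rm ad}(T)$ for the respective minimax regrets over all randomized algorithms that see the sets and costs.

**Pointwise policies.** A *pointwise policy* produces a score function $U_t:\mathbb X\to\mathbb R$ from the log $(x_i,r_i)_{i<t}$ and, if it is randomized, from private random bits. It never sees a candidate set. The system serves a maximizer of $U_t(x)-c_t(x)$ over $A_t$ if the maximum is positive, and passes otherwise. Ties are broken in a fixed order. TSDR, NeuralTS [6] and the UCB algorithm of [2] are pointwise policies.

Define

$$\mathrm{miss}_t=\sup_{x\in\mathbb X}\big(f^*(x)-U_t(x)\big)_+,\qquad \mathrm{slack}_t=\big(U_t(x_t)-f^*(x_t)\big)_+,$$

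with $\mathrm{slack}_t=0$ after a pass. The best true gain exceeds the best scored gain by at most $\mathrm{miss}_t$. Hence

$$\mathrm{Regret}_T\le\mathbb E\sum_{t=1}^T(\mathrm{miss}_t+\mathrm{slack}_t).\tag{1}$$

**Stars.** We use a one-sided variant of the star number [7, 8]. A *$\Delta$-star of size $n$* consists of triples $(x_i,f_i,y_i)\in\mathbb X\times\mathcal F\times\mathbb R$, $i\in[n]$, such that for every $i$,

$$f_i(x_i)\ge y_i+\Delta,\qquad\Big(\sum_{j\ne i}(f_i(x_j)-y_j)^2\Big)^{1/2}\le\Delta/4.$$

These conditions force the $x_i$ to be distinct. Let $s(\varepsilon)\ge1$ be the supremum of the sizes of $\Delta$-stars with $\Delta\ge\varepsilon$.

**Trees.** A *$w$-tree* is a complete binary tree with a pair $(x,c)$ at each internal node and a function from $\mathcal F$ at each leaf. At every internal node, the functions below the left child satisfy $f(x)\le c$, and those below the right child satisfy $f(x)\ge c+w$. The supremum $L(w)$ of the depths of $w$-trees is the sequential fat-shattering dimension [9].

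Throughout, $C$ denotes an absolute constant that may change from line to line.

## 3 Proposed Algorithm

Fix $\varepsilon\in(0,1/2]$ and integers $s,L\ge1$ with

$$s\ge s(\varepsilon),\qquad w=\frac{\varepsilon}{16\sqrt s},\qquad L\ge L(w).\tag{2}$$

We describe PSOE for finite $\mathbb X$. No bound depends on $|\mathbb X|$, and Appendix A extends the policy to arbitrary $\mathbb X$ by taking a limit.

**States.** Cover $[0,1]$ by the $M=\lfloor1/w\rfloor+1$ cells $I_j=[jw,(j+1)w)$, $0\le j<M$. For $V\subseteq\mathcal F$, let $V(x,j)=\{f\in V:f(x)\in I_j\}$. A *state* is a nonempty set obtained from $\mathcal F$ by such restrictions. There are finitely many states.

Let $\dim V$ be the largest depth of a $w$-tree with leaves in $V$, with $\dim\emptyset=-1$. Define $p_V(x)=jw$, where $j$ maximizes $\dim V(x,j)$. This is the standard optimal predictor of [9, 10], and it has the following known property.

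**Lemma 1.** *If $f\in V$, $|f(x)-p_V(x)|\ge2w$ and $f(x)\in I_j$, then $\dim V(x,j)<\dim V$.*

Call $V$ *plausible* if, on every set of at most $s+1$ contexts, some $f\in\mathcal F$ satisfies $|f-p_V|<2w$. Set $g_V=p_V$ if $V$ is plausible. Otherwise let $g_V$ be an arbitrary member of $\mathcal F$. We say that $V$ *covers* $f$ if $V$ is plausible and $f\le p_V+\varepsilon$ on all of $\mathbb X$.

The policy never observes a context at which coverage fails. The next lemma lets it guess a useful context instead.

**Lemma 2.** *For every state $V$ there is a distribution $\nu_V$ on $\mathbb X$ such that every $f\in\mathcal F$ not covered by $V$ satisfies*

$$\nu_V\{x:|f(x)-p_V(x)|\ge2w\}\ge(s+1)^{-2}.$$

**Transitions.** For $x\in\mathbb X\cup\{\bot\}$, define a Markov kernel $P_x$ on states. From $V$, it stays put with probability $1-1/T$. Otherwise it draws $z$ from $\frac12\delta_x+\frac12\nu_V$, or from $\nu_V$ if $x=\bot$, and draws a uniform cell index $j$. It moves to $V(z,j)$ if that set is nonempty, and stays at $V$ if not.

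---

**Algorithm 1: PSOE (Pointwise Scoring by Optimistic Envelopes)**

**Input:** class $\mathcal F$, horizon $T$, parameters (2), exploration strength $\gamma\ge1$.

Let $q_1$ be the point mass on the state $\mathcal F$. For $t=1,\dots,T$:

1. Let $\mu_t(x)$ and $v_t(x)$ be the mean and variance of $g_V(x)$ under $V\sim q_t$.
2. Publish the score $U_t=\mu_t+\gamma v_t$.
3. Receive $x_t$, and also $r_t$ if $x_t\ne\bot$.
4. For each state, compute $m_t(V)=\max_{x\in\mathbb X}(g_V(x)-U_t(x))_+$.
5. Set $\tilde q_t(V)\propto q_t(V)\exp\!\big(m_t(V)/(3\gamma)-(g_V(x_t)-r_t)^2\big)$, omitting the square after a pass.
6. Set $q_{t+1}=\tilde q_tP_{x_t}$.

---

The variance is $v_t(x)=\|\boldsymbol\phi_t(x)\|^2$ for the representation $\boldsymbol\phi_t(x)=\big(\sqrt{q_t(V)}\,(g_V(x)-\mu_t(x))\big)_V$. Serving therefore uses a prediction and a representation norm, as in TSDR. Here the representation may have very high dimension.

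There are two ideas behind the update. First, the policy cannot tell whether an underrated context was offered, so it behaves as if one was. A state that rises above the score anywhere gains weight. Its weight grows until the variance lifts the score over it or the rewards contradict it.

Second, these gains are affordable. Suppose that much of the mass of $q_t$ rose above $U_t$. A state can do so only where it deviates from the mean and the variance is small. Independent draws of such states would then form a large star. Thus the star number limits the total weight added in each round.

## 4 Theoretical Analysis

We first bound the right side of (1). The bound does not depend on how the served contexts are selected.

**Theorem 1.** *Let $\mathcal F\subseteq[0,1]^{\mathbb X}$ and $T\ge2$, and let $\varepsilon,s,L$ satisfy (2). There is a deterministic pointwise policy such that, for every $f^*\in\mathcal F$ and every adaptive choice of $x_1,\dots,x_T\in\mathbb X\cup\{\bot\}$,*

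$$\mathbb E\sum_{t=1}^T(\mathrm{miss}_t+\mathrm{slack}_t)\le C\sqrt{sLT}\,\log\frac{sT}{\varepsilon}+C\varepsilon T\log\frac1\varepsilon.\tag{3}$$

*The same bound holds for its regret in every adaptive environment. For $L\le T$, the policy is PSOE with $\gamma=\min\{\sqrt{sT/L},\,s/\varepsilon\}$.*

Theorem 1 recovers the eluder-dimension regret bound of [2] up to logarithms. In a star of size $n$, the pairs $(f_i,f_n)$ make $x_1,\dots,x_{n-1}$ an eluder sequence at scale $\Delta/2$. So $s(\varepsilon)$ is at most one plus the eluder dimension at scale $\varepsilon/2$. Also, $2^{L(w)}$ is at most the sup-norm covering number at scale $w/3$.

The converses fail. The functions $\frac34-\frac12\mathbf 1\{x=j\}$, $j\in\mathbb N$, have $s\le2$ and $L\le1$. Their eluder dimension and covering numbers are infinite at small scales.

The same scores can also be used by other downstream systems. For example, (1) remains valid if the system multiplies rewards and scores by bids in $[0,1]$ that the policy never sees.

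We now state the main theorem.

**Theorem 2 (Universality).** *Let $\mathcal F\subseteq[1/4,3/4]^{\mathbb X}$ be any nonempty class.*

*(a) Let $T\ge4$ and $D\ge1$. Suppose that $R^{\rm obl}(t)\le\sqrt{Dt}$ for all $t\le256T^3$. Then a deterministic pointwise policy satisfies*

$$\mathrm{Regret}_T\le C\,D\sqrt T\,\log^3T$$

*in every adaptive environment.*

*(b) If $R^{\rm obl}(T)=o(T)$, then deterministic pointwise policies, one for each horizon, have worst-case regret $o(T)$ in adaptive environments.*

The proof passes through (3), so it also gives a converse to the optimism principle. In this model, any successful algorithm implies the existence of scores that are, on average over time, nearly optimistic everywhere and nearly tight at the served context.

The proof of Theorem 2 uses costs and passing. Without them there is a direct reduction for finite problems. Call the sum inside the expectation in the definition of regret the *realized regret*.

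**Theorem 3.** *Let $\mathbb X$ and $\mathcal F$ be finite. Suppose that costs are zero, candidate sets are arbitrary nonempty sets, and passing is not allowed. Suppose that some algorithm has realized regret at most $R$ with probability at least $1-\delta$, for every $f^*$ and every adaptive environment. Then a deterministic pointwise policy has the same guarantee with probability at least $1-|\mathcal F|\delta$.*

## 5 Separations

### 5.1 Valid Confidence Bounds

Theorem 2 cannot be obtained from scores that are valid upper confidence bounds. Let $\mathbb X=[T]$ and $f_j(x)=\frac14+\frac12\mathbf 1\{x\le j\}$ for $0\le j\le T$. This class is totally ordered, so $s(\varepsilon)=1$. Also $L(w)\le\log_2(T+1)$. PSOE therefore has regret $\mathcal O(\sqrt T\log^{3/2}T)$.

Now take any pointwise policy that guarantees $\Pr[U_t(x)\ge f^*(x)]\ge1/2$ for every $t$, $x$, $f^*$ and oblivious environment. At round $t$, offer only the context $T+1-t$, at cost $1/2$. The earlier rounds have the same law under $f_0$ and $f_{T+1-t}$. Under $f_0$, the offer is therefore served with probability at least $1/2$, and the regret is at least $T/8$.

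### 5.2 The Price of Not Seeing the Candidates

**Theorem 4.** *For all integers $K,H\ge2$ there is a finite class with values in $\{1/4,3/4\}$ such that, with $\ell=\log(KHT)$:*

1. *$R^{\rm obl}(T)\le C\ell^2\sqrt{(K+H)T}$ for every $T$.*
2. *$R^{\rm ad}(T)\le C\ell^2\sqrt{(K\sqrt H+H)T}$ for every $T$.*
3. *For $T\le KH/2$, every pointwise policy, even a randomized one, has regret at least $T/12$ in some adaptive environment.*

Take $K=H=n$ and $T=\lfloor n^2/2\rfloor$. The hypothesis of Theorem 2(a) holds with $D=\mathcal O(n\log^4n)$, while every pointwise policy has regret $\Omega(n\sqrt T)$. So the dependence on $D$ in Theorem 2(a) is optimal up to logarithms.

Now take $K=n$, $H=n^2$ and $T=\lfloor n^3/2\rfloor$. The hypothesis holds even for $R^{\rm ad}$, with $D=\mathcal O(n^2\log^4n)$. Every pointwise policy has regret $\tilde\Omega(D^{3/4}\sqrt T)$. A polynomial loss therefore remains when both sides face adaptive environments.

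## 6 Related Work

Pointwise neural scoring is used by NeuralTS [6] and TSDR [1], and both analyses assume very wide networks. For general classes, Russo and Van Roy [2] bound the regret of optimism by the eluder dimension and a covering number. The failure of confidence-set algorithms on some simple classes is known [11]. Xu and Zeevi [12] obtain optimal optimistic algorithms for i.i.d. contexts by forming confidence bounds over policies. Their bonus is computed by replaying past decisions on the current candidate set.

The star number comes from active learning [7]. Foster et al. [8] introduced a scale-sensitive version and used it to bound a disagreement coefficient. Our Lemma 3 is a one-sided relative of that bound. Star numbers also control the decision-estimation coefficient [4], which gives regret bounds for algorithms that optimize a distribution over the available actions. Li et al. [13] compare the star number with the eluder dimension. Our Lemma 4 uses standard testing arguments [14].

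Several parts of PSOE have direct precedents. Adding an optimistic term to exponential weights is the idea of Feel-Good Thompson Sampling [5], where the term is computed from past candidate sets. Chase and Mehalel [15] raise the weights of ignored experts to obtain deterministic learners for noiseless apple tasting, where the offered instance is visible. Experts that guess the mistakes of the standard optimal predictor are from [16, 9]. Mixing weights through a Markov kernel is from [17], and plausibility is related to the irreducibility of [18]. Our additions are the optimistic term measured against the policy's own score, the guessing distribution of Lemma 2, and the resulting comparison between pointwise and unrestricted algorithms.

## 7 Conclusion

For realizable Bernoulli bandits with means in $[1/4,3/4]$, arbitrary candidate sets, costs and passing, one deterministic score per context attains sublinear regret whenever any algorithm does. It also preserves square-root regret, up to logarithms and a squaring of the constant.

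Three questions remain. Against an adaptive benchmark, the best exponent of $D$ lies between $3/4$ and $1$. Our lower bounds hold at horizons polynomial in $D$, and we do not know whether the loss persists at much longer horizons. Finally, it is open for which neural classes PSOE can be approximated efficiently.

## References

[1] Anonymous. Thompson sampling based on deep representation. Submitted to *NeurIPS*, 2021.

[2] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In *NeurIPS*, 2013.

[3] D. J. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

[4] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[5] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

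[6] W. Zhang, D. Zhou, L. Li, and Q. Gu. Neural Thompson sampling. In *ICLR*, 2021.

[7] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[8] D. J. Foster, A. Rakhlin, D. Simchi-Levi, and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. In *COLT*, 2021.

[9] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

[11] D. J. Foster, A. Agarwal, M. Dudík, H. Luo, and R. E. Schapire. Practical contextual bandits with regression oracles. In *ICML*, 2018.

[12] Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

[13] G. Li, P. Kamath, D. J. Foster, and N. Srebro. Understanding the eluder dimension. In *NeurIPS*, 2022.

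[14] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

[16] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[17] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[18] B. Ghazi, N. Golowich, R. Kumar, and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. In *STOC*, 2021.

## A Proof of Theorem 1

We assume that $\mathbb X$ is finite until the last step.

**Proof of Lemma 1.** Write $p_V(x)=j_0w$. Then $|j-j_0|\ge2$, so the cells $I_j$ and $I_{j_0}$ are at least $w$ apart. Suppose that $\dim V(x,j)=\dim V$. By the choice of $j_0$, also $\dim V(x,j_0)=\dim V$. Joining the two trees under a root labeled by $x$ gives a $w$-tree in $V$ of depth $\dim V+1$, a contradiction. ∎

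**Proof of Lemma 2.** If $V$ is not plausible, take the uniform distribution on a set of at most $s+1$ contexts that witnesses this.

Let $V$ be plausible. For each uncovered $f$, put $B(f)=\{x:|f(x)-p_V(x)|\ge2w\}$, and choose a context $x(f)$ at which $f>p_V+\varepsilon$. Take any finitely supported distribution $\pi$ on uncovered functions, and draw $f_1,\dots,f_{s+1}$ from it independently.

Some pair $i\ne j$ must have $x(f_j)\in B(f_i)$. Otherwise, since $2w\sqrt s=\varepsilon/8$, the triples $(x(f_i),f_i,p_V(x(f_i)))$ would be an $\varepsilon$-star of size $s+1$. By a union bound, $\Pr[x(f_2)\in B(f_1)]\ge(s+1)^{-2}$. So some fixed $x$ lies in $B(f)$ with $\pi$-probability at least $(s+1)^{-2}$.

There are finitely many contexts and finitely many sets $B(f)$. The minimax theorem for matrix games now gives $\nu_V$. ∎

**Lemma 3.** *Let $q$ be any distribution on states, and let $\mu$ and $v$ be the mean and variance of $g_V$ under $q$. Put $m(V)=\max_x(g_V(x)-\mu(x)-\gamma v(x))_+$ and $J=\lceil\log_2(1/\varepsilon)\rceil$. Then*

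$$\mathbb E_q\,m(V)\le2\varepsilon+4096(s+1)J/\gamma.$$

**Proof.** When $m(V)>0$, let $x(V)$ attain the maximum, and put $h(V)=g_V(x(V))-\mu(x(V))$. Then $m(V)\le h(V)\le1$ and $\gamma v(x(V))\le h(V)$. States with $h(V)\le2\varepsilon$ contribute at most $2\varepsilon$. The others fall into the groups

$$B_\Delta=\{V:m(V)>0,\ 2\Delta<h(V)\le4\Delta\},\qquad\Delta=2^i\varepsilon,\quad0\le i<J.$$

Fix a group and put $\beta=q(B_\Delta)$. It suffices to show that $\beta\Delta<1024(s+1)/\gamma$.

Suppose not. Draw $2(s+1)$ independent states $V_i$ from $q(\cdot\mid B_\Delta)$, and put $x_i=x(V_i)$. For $i\ne j$,

$$\mathbb E\big[(g_{V_i}(x_j)-\mu(x_j))^2\mid V_j\big]\le\frac{v(x_j)}\beta\le\frac{4\Delta}{\gamma\beta}.$$

Hence $S_i=\sum_{j\ne i}(g_{V_i}(x_j)-\mu(x_j))^2$ has mean at most $\Delta^2/128$. By Markov's inequality, $S_i\le\Delta^2/64$ with probability at least $1/2$. In some outcome this holds for $s+1$ indices, and we keep exactly $s+1$ of them.

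For each kept $i$, the definition of $g_{V_i}$ provides $f_i\in\mathcal F$ within $2w$ of $g_{V_i}$ at all kept contexts. Put $y_j=\mu(x_j)$. Then $f_i(x_i)-y_i\ge2\Delta-2w\ge\Delta$. The off-diagonal norm is at most $\Delta/8+2w\sqrt s\le\Delta/4$. This is a $\Delta$-star of size $s+1$, a contradiction. ∎

**Proof of Theorem 1.** If $L>T$, the score $U_t\equiv0$ satisfies (3). So assume $L\le T$, which gives $\gamma\ge1$. Put $\lambda=1/(3\gamma)$ and $\Lambda=\log(2T(s+1)^2M)$.

*Step 1: a comparison distribution.* Call a state $V\ni f^*$ *sound at round $t$* if it covers $f^*$ and either $x_t=\bot$ or $|p_V(x_t)-f^*(x_t)|<2w$.

If $V\ni f^*$ is not sound, Lemmas 1 and 2 show that $P_{x_t}(V,\cdot)$ gives mass at least $e^{-\Lambda}$ to the set

$$\{V':f^*\in V',\ \dim V'<\dim V\}.$$

In this case, let $P_t^*(V,\cdot)$ be $P_{x_t}(V,\cdot)$ conditioned on that set. For sound $V$, let $P^*_t(V,\cdot)=\delta_V$. The divergence $\mathrm{KL}(P_t^*(V,\cdot)\|P_{x_t}(V,\cdot))$ is at most $\Lambda$ in the first case and at most $2/T$ in the second.

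Let $\rho_1=q_1$ and $\rho_{t+1}=\rho_tP_t^*$. Each $\rho_t$ is supported on states containing $f^*$, and is determined before round $t$. Let $u_t$ be the $\rho_t$-mass of the unsound states. The mean of $\dim V$ falls by at least $u_t$ at round $t$. Hence $\sum_tu_t\le L$ in every outcome.

*Step 2: the potential.* Put $d_t(V)=g_V(x_t)-f^*(x_t)$ and $\xi_t=r_t-f^*(x_t)$, with both equal to zero after a pass. Then $\tilde q_t\propto q_te^{\psi_t}$, where

$$\psi_t=\lambda m_t-d_t^2+2d_t\xi_t.$$

The chain rule and data processing give

$$\mathrm{KL}(\rho_{t+1}\|q_{t+1})\le\mathrm{KL}(\rho_t\|\tilde q_t)+2/T+\Lambda u_t.$$

Moreover, $\mathrm{KL}(\rho_t\|\tilde q_t)=\mathrm{KL}(\rho_t\|q_t)-\mathbb E_{\rho_t}\psi_t+\log\mathbb E_{q_t}e^{\psi_t}$. Summing over $t$,

$$\sum_t\mathbb E_{\rho_t}\psi_t\le2+\Lambda L+\sum_t\log\mathbb E_{q_t}e^{\psi_t}.\tag{4}$$

*Step 3: the two sides of (4).* Let $\mathbb E_t$ denote expectation over $r_t$, given the past and $x_t$.

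A sound state has $m_t(V)\ge\mathrm{miss}_t-\varepsilon$ and $d_t^2\le4w^2$. Every state has $\lambda m_t-d_t^2\ge-1\ge\lambda\,\mathrm{miss}_t-2$. Therefore

$$\mathbb E_t\mathbb E_{\rho_t}\psi_t\ge\lambda(\mathrm{miss}_t-\varepsilon)-4w^2-2u_t.$$

Hoeffding's lemma gives $\mathbb E_te^{2d_t\xi_t}\le e^{d_t^2/2}$. For $a,b\in[0,1]$ we have $e^{a-b/2}\le e^{-b/2}+e^a-1\le1-b/3+2a$. By Jensen's inequality,

$$\mathbb E_t\log\mathbb E_{q_t}e^{\psi_t}\le2\lambda\,\mathbb E_{q_t}m_t-e_t/3,\qquad\text{where }e_t=\mathbb E_{q_t}d_t^2.$$

Take expectations in (4), multiply by $3\gamma$, and apply Lemma 3. This gives

$$\mathbb E\sum_t(\mathrm{miss}_t+\gamma e_t)\le C\big(\gamma\Lambda L+\varepsilon T+\gamma w^2T+sJT/\gamma\big).\tag{5}$$

*Step 4: the slack.* If $x_t\ne\bot$, put $b_t=\mu_t(x_t)-f^*(x_t)$. Then $e_t=b_t^2+v_t(x_t)$, so

$$\mathrm{slack}_t\le|b_t|+\gamma v_t(x_t)\le\gamma e_t+1/(4\gamma).$$

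Our choice of $\gamma$ gives $\gamma L\le\sqrt{sLT}$, $\gamma w^2\le\varepsilon$ and $sT/\gamma\le\sqrt{sLT}+\varepsilon T$. Thus (5) implies (3).

*Step 5: arbitrary $\mathbb X$.* For each finite $Y\subseteq\mathbb X$, run PSOE on the restriction of $\mathcal F$ to $Y$ with the same parameters. They still satisfy (2). For a fixed log and context, the values $\mu_t^Y(x)$ and $v_t^Y(x)$ are defined for all large enough $Y$ and lie in $[0,1]$. Define $\mu_t$ and $v_t$ as their limits along an ultrafilter that contains every set $\{Y:Y\supseteq Y_0\}$ with $Y_0$ finite.

By conditioning, it suffices to treat a deterministic rule that selects $x_t$ from past rewards. Such a rule produces finitely many logs. For each log, fix a context that nearly attains $\mathrm{miss}_t$ for the limiting score. For all large $Y$, (3) holds for this same rule, with the misses evaluated at these contexts. The expectation is a finite sum, so the inequality passes to the limit. ∎

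## B Proof of Theorem 2

**Lemma 4.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\mathcal F\subseteq[1/4,3/4]^{\mathbb X}$ and $\varepsilon\in(0,1/2]$. Let $n$ be an integer with $2\le n\le\max\{s(\varepsilon),L(\varepsilon)\}$, and suppose that $h=cn/\log^2(n/\varepsilon)\ge1$. Then there is $\Delta\in[\varepsilon,1]$ such that $R^{\rm obl}(t)\ge c\Delta t$ for all $t\le h/\Delta^2$.*

**Proof.** We use the Bernoulli bound $\mathrm{kl}(a,b)\le6(a-b)^2$ for $a,b\in[1/4,3/4]$. Put $J=\log_2(2/\varepsilon)$.

*Case 1: there is a star of size $n$.* Its heights $f_i(x_i)-y_i$ lie in $[\varepsilon,1]$. Group them dyadically, starting from the scale of the star. This gives a $\Delta$-star of size at least $n/J$, with $\Delta\in[\varepsilon,1]$ and all heights in $[\Delta,2\Delta)$.

In the matrix with entries $(f_i(x_j)-y_j)^2$, every off-diagonal row sum is at most $\Delta^2/16$. So at least half of the off-diagonal column sums are at most $\Delta^2/8$. Keep those indices. We obtain a star of size $k\ge n/(2J)$ in which every full column sum is at most $5\Delta^2$. For small $c$, we have $k\ge240h$.

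In every round, offer all the $x_j$, at costs $y_j+\Delta/2$. These costs lie in $[1/4,3/4]$. Under $f_i$, serving $x_i$ gains at least $\Delta/2$, and every other decision gains at most zero.

Let $P_i$ be the law of the interaction under $f_i$. Let $P_0$ be the law when the mean of $x_j$ is $y_j$ clipped to $[1/4,3/4]$. Let $N_j$ count the rounds in which $x_j$ is served. The chain rule gives

$$\frac1k\sum_i\mathrm{KL}(P_0\|P_i)\le\frac6k\sum_j\mathbb E_0N_j\sum_i(f_i(x_j)-y_j)^2\le\frac{30\Delta^2t}k.$$

By the inequalities of Pinsker and Jensen,

$$\frac1k\sum_i\frac{\mathbb E_iN_i}t\le\frac1k+\sqrt{15\Delta^2t/k}\le\frac12.$$

So the regret under some $f_i$ is at least $\Delta t/4$.

*Case 2: there is an $\varepsilon$-tree of depth $n$.* We first make the values on each side of a node nearly constant. Put $\eta=\varepsilon^2/(8n)$, and divide $[0,1]$ into $N\le9n/\varepsilon^2$ intervals of length at most $\eta$.

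Let $G$ be a set of at least two leaves. Walk down from the root, always entering a child with the most leaves of $G$ below it. The $n$ siblings left behind contain $|G|-1$ leaves of $G$ in total. So some node has at least $|G|/(2n)$ leaves of $G$ below each child. On each side, keep the leaves whose values at this node's context lie in the most populated interval. Each side retains at least $|G|/(2nN)$ leaves.

Apply this recursively, starting from all $2^n$ leaves. We obtain a tree of depth $h_1=\lfloor n/\log_2(2nN)\rfloor$. Each of its nodes has a context $x$ and values $a,b\in[1/4,3/4]$ with $b-a\ge\varepsilon$. Functions on its left have $|f(x)-a|\le\eta$, and those on its right have $|f(x)-b|\le\eta$.

Color the nodes by the dyadic scale of $b-a$, using at most $J$ colors. For each color, consider the largest depth of an embedded complete binary subtree of that color. These depths sum to at least $h_1$, by induction. Indeed, if the two child subtrees have different vectors of depths, take their coordinatewise maximum. If the vectors agree, the root adds one to its own color. Hence there is a subtree of depth $h_2\ge h_1/J$ with all gaps in $[\Delta,2\Delta)$, for some $\Delta\in[\varepsilon,1]$. For small $c$, we have $h_2\ge48h$.

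Choose a uniform path in this subtree, and let $f^*$ be a function at its end. Offer each node's context alone for $\lceil1/(48\Delta^2)\rceil$ rounds, at cost $(a+b)/2$. This fills at least $t$ rounds.

Suppose first that the means are exactly $a$ or $b$. The direction taken at the current node is then independent of the data from earlier nodes. The rewards already seen at this node have divergence at most $1/2$ between the two directions. So each decision is wrong with probability at least $1/4$.

Restoring the true means changes this probability by at most $t\eta\le1/8$. A wrong decision costs at least $\Delta/2-\eta\ge\Delta/4$. The average regret is therefore at least $\Delta t/32$. ∎

**Proof of Theorem 2(a).** Put $\varepsilon_0=1/(16T)$ and $n=\min\{T,\max\{s(\varepsilon_0),L(\varepsilon_0)\}\}$. We claim that $n\le CD\log^2T$.

This is immediate if $n<2$, or if $h<1$ in Lemma 4 at scale $\varepsilon_0$. Otherwise take $t=\lfloor h/\Delta^2\rfloor$. Then $h/(2\Delta^2)\le t\le n/\varepsilon_0^2\le256T^3$. So $c\Delta t\le\sqrt{Dt}$, which gives $h\le2D/c^2$ and proves the claim.

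If $n=T$, always passing satisfies the stated bound. If $n<T$, apply Theorem 1 with $\varepsilon=T^{-1/2}$ and $s=L=n$. Condition (2) holds because $\varepsilon\ge w\ge\varepsilon_0$. The regret is at most $Cn\sqrt T\log T\le CD\sqrt T\log^3T$. ∎

**Proof of Theorem 2(b).** If $s(\varepsilon)$ or $L(\varepsilon)$ were infinite for some $\varepsilon\le1/2$, Lemma 4 would give $R^{\rm obl}(t)\ge c\varepsilon t$ for all $t$. So both are finite at every scale. For each fixed $\varepsilon$, Theorem 1 then gives average regret at most $C\varepsilon\log(1/\varepsilon)+o(1)$. Let $\varepsilon\to0$. ∎

## C Proof of Theorem 3

A history $h$ is a sequence of triples $(A,x,r)$. Write the given algorithm through its conditional action probabilities $\pi(x\mid h,A)$. Put $f^1(x)=f(x)$ and $f^0(x)=1-f(x)$.

For $h$ of length $T$, let $W_f(h)$ indicate that its realized regret under $f$ exceeds $R$. For shorter histories, define

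$$W_f(h)=\max_A\sum_{x\in A}\pi(x\mid h,A)\sum_rf^r(x)\,W_f(h,A,x,r).$$

An adaptive environment attains these maxima, so $W_f(\emptyset)\le\delta$.

Let $\Phi(h)=\sum_fW_f(h)\prod_if^{r_i}(x_i)$, where the product runs over the rounds of $h$. For every nonempty $A$,

$$\sum_{x\in A}\pi(x\mid h,A)\sum_r\Phi(h,A,x,r)\le\Phi(h).$$

So we can fix $a(h,A)\in A$ with

$$\sum_r\Phi(h,A,a(h,A),r)\le\Phi(h).\tag{6}$$

The pointwise policy keeps a fictitious history $h$. It ranks all contexts by setting

$$B_1=\mathbb X,\qquad z_i=a(h,B_i),\qquad B_{i+1}=B_i\setminus\{z_i\},$$

and publishes $U_t(z_i)=1/i$. If $z_i$ is served with reward $r$, it appends $(B_i,z_i,r)$ to $h$. This uses only the log.

Since $z_i$ won, the true candidate set is contained in $B_i$. The true realized regret is therefore at most the fictitious one.

Fix a deterministic environment; random ones follow by conditioning. Each reward sequence determines a final history $h_T$. By (6), the sum of $\Phi(h_T)$ over all reward sequences is at most $\Phi(\emptyset)\le|\mathcal F|\delta$. The terms with $f=f^*$ in this sum add up to the probability that the fictitious regret exceeds $R$. ∎

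## D Proof of Theorem 4

### D.1 The Class

Choose a prime $Q\in[144(KH)^2,288(KH)^2]$. A *line* is the graph in $\mathbb F_Q^2$ of an affine function on $\mathbb F_Q$. Two distinct points lie on at most one line. A *word* is a sequence of fewer than $H$ lines, and a *path* is a sequence $\pi=(\pi_1,\dots,\pi_H)$ of $H$ lines.

A context is a triple $(k,v,z)$ of a block $k\in[K]$, a word $v$ and a point $z\in\mathbb F_Q^2$. Within any block, define

$$\mathrm{Bad}(\pi)=\{((\pi_1,\dots,\pi_i),z):0\le i<H,\ z\in\pi_{i+1}\}.$$

The function $f_{k,\pi}$ equals $3/4$ on the contexts of block $k$ outside $\mathrm{Bad}(\pi)$, and $1/4$ everywhere else. The class consists of all $f_{k,\pi}$. We call a context *good* if its true mean is $3/4$.

**Lemma 5.** *Every nonempty set $S$ of contexts in one block has a subset of size between one and three, its* core, *with the following property. For every $\pi$, if the core lies in $\mathrm{Bad}(\pi)$, then so does $S$.*

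**Proof.** Take $(v,z)\in S$ with $v$ as long as possible. Consider an element $(u,z')\in S$ with $u\ne v$. Both can lie in some $\mathrm{Bad}(\pi)$ only if $u$ is a proper prefix of $v$ and $z'\in v_{|u|+1}$.

If some element violates this condition, the two elements form a core. Otherwise, all elements with word different from $v$ lie in $\mathrm{Bad}(\pi)$ as soon as one element with word $v$ does.

It remains to treat the points at $v$. If they lie on a common line, take two of them, or the only one. If they do not, take two or three that lie on no common line. ∎

Consider a star of size at least two in the subclass $\mathcal F_k=\{f_{k,\pi}\}_\pi$. It has $f_i(x_i)=3/4$ and $f_i(x_j)=1/4$ for $j\ne i$, so all its contexts lie in block $k$. If some $x_i$ were outside their core, the path of $f_i$ would contradict Lemma 5. So $\mathcal F_k$ has $s\le3$. It also has $L\le\log_2|\mathcal F_k|\le2H\log_2Q$.

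Thus, once the true block is known, Theorem 1 with $\varepsilon=T^{-1/2}$ gives regret at most $C\ell^2\sqrt{HT}$. Horizons $T<4$ are trivial.

### D.2 Upper Bounds

The algorithm first searches for the true block. In each round, with probability $\alpha$, it picks a uniform block. If some unretired contexts of that block are offered, it serves a uniform member of their core. We call this a *sample*. In all other cases it acts optimally for the constant mean $1/4$. When a test names a block $k$, it switches to PSOE on $\mathcal F_k$.

For each type of environment we give tests and a number $g$ such that, with probability at least $1-1/T$:

* no wrong block is named;
* no good context is retired while the search continues;
* the search ends by the time $g$ good samples have been taken.

A search round can have positive regret only if it is a sample or a good context is offered. Its regret is at most 2. Whenever an unretired good context is offered, Lemma 5 gives a good sample with probability at least $\alpha/(3K)$. The total regret is therefore at most

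$$2\alpha T+6Kg/\alpha+2+C\ell^2\sqrt{HT}.$$

Take $\alpha=\sqrt{Kg/T}$ if $Kg\le T$, and use the trivial bound $2T$ otherwise. The regret is at most $C\sqrt{KgT}+C\ell^2\sqrt{HT}$. Below, $m=\lceil C\ell\rceil$ for a large enough constant $C$.

**Oblivious environments.** No context is retired. Name block $k$ if, for some $\pi$, it has at least $m$ samples outside $\mathrm{Bad}(\pi)$ and their average reward exceeds $1/2$.

Imagine that the search runs for all $T$ rounds. The sampled contexts then do not depend on the rewards, and we condition on them. At a given time and block, the set of sampled contexts in $\mathrm{Bad}(\pi)$ is empty or determined by its core. Indeed, it consists of the sampled contexts that lie in every $\mathrm{Bad}(\pi')$ containing that core. So at most $KT(T+1)^3$ sets of samples are ever tested.

By Hoeffding's inequality, each tested average deviates from its mean by $1/4$ or more with probability at most $2e^{-m/8}$. A union bound shows that $g=m$ works. This proves part 1.

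**Adaptive environments.** Here a line means the set of its $Q$ contexts at a fixed block and word. Use the following rules.

* When a context has $m$ samples, retire it. When a line has $4m$ samples, retire all its contexts.
* At either event, name the block if those samples have average reward above $7/16$.
* Also name a block if its $n$ samples have total reward above $n/4+\sqrt{nm}$.

Consider the event that, for every context, line and block, and every $n$, the noise in its first $n$ samples sums to at most $\sqrt{nm}/8$ in absolute value. A sampled set is specified by the time of its first sample and by one of the $Q+2$ sets that contain that sample. By the Azuma–Hoeffding inequality, the event fails with probability at most $2T^2(Q+2)e^{-m/32}\le1/T$. Assume that it holds.

In a wrong block, averages at retirement are at most $3/8$, and the last test never fires. So no wrong block is named.

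A line that contains a good context has at most one context that is not good, and that context has at most $m$ samples. At retirement, the line's samples thus have mean at least $5/8$ and average reward at least $1/2$. The same holds for a single good context. So retiring a good context ends the search.

Finally, the contexts of the true block that are not good lie on $H$ lines. They receive at most $4mH$ samples. After $g$ good samples, the last test therefore fires if

$$g/2>\tfrac98\sqrt{(g+4mH)m}.$$

This holds for $g=\lceil10m\sqrt H\rceil$, which proves part 2.

### D.3 Lower Bound

Draw independent uniform paths $\pi^1,\dots,\pi^K$ and a uniform block $k^*$. Let $f^*=f_{k^*,\pi^{k^*}}$. All costs are $1/2$.

The *depth* of a block is the number of its contexts served so far. In each round, every block $k$ of depth $i<H$ offers all points of the line $\pi^k_{i+1}$ at the word $(\pi^k_1,\dots,\pi^k_i)$. If block $k^*$ has depth less than $H$, it also offers a fresh uniform point $z_t$ at its current word.

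Couple this interaction with a *null run* in which the points $z_t$ are not offered. All contexts offered in the null run have mean $1/4$, so that run is independent of $k^*$. At most $T/H\le K/2$ blocks reach depth $H$ in it. Hence block $k^*$ does so with probability at most $1/2$.

While block $k^*$ has depth less than $H$, let $E_t$ be the set of points at its current word that would displace the null run's decision if they were offered. The two runs agree until $z_t\in E_t$ for the first time. We claim that

$$\Pr\big[|E_t|>Q^{3/2}\text{ for some }t\big]\le H/\sqrt Q.\tag{7}$$

Fix a depth $i$. Condition on $k^*$, the policy's random bits, the reward sequence, and every line except $\pi^{k^*}_{i+1}$. Consider the variant of the null run in which this line is withheld. Once depth $i$ is reached, list the points at the current word that would displace the decision, round by round and in order of rank. This list does not depend on the withheld line.

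The null run agrees with the variant until the first listed point on the line is served, and then the depth increases. So every set $E_t$ at depth $i$ consists of points listed before the first point of the line. If such a set has more than $Q^{3/2}$ points, the line avoids the first $j=\lceil Q^{3/2}\rceil$ distinct points of the list.

A uniform line contains a given point with probability $1/Q$, and two given points with probability at most $1/Q^2$. The number of these $j$ points on the line thus has mean $j/Q$ and variance at most $j/Q$. By Chebyshev's inequality, it is zero with probability at most $Q/j\le Q^{-1/2}$. Summing over the depths proves (7).

The points $z_t$ are independent of the null run. Outside the event in (7), the probability that some $z_t$ lies in $E_t$ or on the current line is at most $2T/\sqrt Q$. Moreover, $(H+2T)/\sqrt Q\le1/6$.

So with probability at least $1/3$, every round offers a good context and none is served. Each such round has regret at least $1/4$. The regret, averaged over this random environment, is at least $T/12$. This proves part 3. ∎
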